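# Separating Search from Parallelizable Graph Reasoning in Decoder-Only Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Is shortest path really harder for a transformer than graph connectivity? The hierarchy of Sanford et al. places the two tasks in different classes, but the distinction rests on upper bounds, and its lower bounds apply equally to both. We prove an unconditional exponential separation for causally masked transformers. On $n$-vertex graphs of diameter $D$, connectivity can be solved with $O(\log D)$ layers, logarithmic width, and $n^{1+\delta}$ pause tokens placed between the graph and the question. In contrast, deciding whether two vertices are at distance $D$ requires $D$ layers, unless each token receives $n^{\Omega(1/D^2)}$ bits per layer. This lower bound holds on average, for softmax attention with unbounded weights. It allows $n^{2-\delta}$ tokens before the question, even if they carry arbitrary information about the graph. At polylogarithmic width, the resulting gap in depth is $O(\log\log n)$ versus $\Omega(\sqrt{\log n/\log\log n})$.

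## 1 Introduction

Graph algorithms provide a precise language for asking which kinds of reasoning a transformer can carry out in parallel. Sanford et al. [1] organized graph problems into three classes. *Retrieval tasks*, such as edge existence, need one layer. *Parallelizable tasks*, such as connectivity, admit narrow transformers of logarithmic depth. For *search tasks*, such as shortest path, their construction is much wider.

The first class is provably easier than the other two. The boundary between the second and third has not had the same support. The single-layer lower bound of [1] applies to both, as does the logarithmic lower bound that follows from the one-cycle versus two-cycle conjecture. With polynomially many pause tokens, both classes have logarithmic-depth solutions [5, 6]. This leaves a basic question:

> *Is there a budget of width and pause tokens with which a transformer can parallelize connectivity, but must search for a shortest path one edge at a time?*

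We answer yes for decoder-only transformers, without any complexity assumption. Our prompts follow the layout of the experiments in [1]: an edge list, then blank tokens, then the question. We measure depth against the diameter $D$ of the graph, since exploring one edge at a time takes $D$ steps and doubling takes $\log D$.

Our contributions are as follows.

1. **Connectivity parallelizes with few pause tokens.** A randomized decoder of logarithmic width solves connectivity and cycle check in $O(\log D)$ layers with $n^{1+\delta}$ pause tokens, even when the graph has $\Theta(n^2)$ edges.
2. **Shortest path does not.** A narrow decoder needs one layer for every edge of the path, even with $n^{2-\delta}$ pause tokens. The bound persists when these tokens are replaced by any chain of thought about the graph that is written before the question.
3. **The two classes are exponentially separated in depth.** A separation remains with no pause tokens at all, provided that the vertex tokens follow the edge tokens.

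## 2 Related work

**Transformers and graph algorithms.** Sanford, Hsu, and Telgarsky [2] related transformers to massively parallel computation (MPC). They obtained $O(\log D)$-depth connectivity for unmasked transformers of polynomial width. The hierarchy of [1] combines this relationship with the MPC equivalences of Nanongkai and Scquizzato [4]. Unconditional bounds for graph search are known for a single layer [1, 12]. When each token is an entire adjacency row, communication arguments also give multi-layer bounds, because a row does not fit in a narrow embedding [9, 10]. That mechanism is absent when each token is one edge.

**Pause tokens.** Pause tokens were proposed by Goyal et al. [8]. Merrill and Sabharwal [5, 6] implement repeated squaring with cubic padding and characterize polynomially padded transformers. London and Kanade [7] prove that pause tokens add power at constant depth and constant precision. Our results show, at logarithmic precision, that two standard graph tasks need different amounts of padding to be parallelized.

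**Lower bounds for multi-layer decoders.** The closest work is that of Chen, Peng, and Wu [3]. They prove that an $L$-layer decoder that exactly solves a sequential function composition task on $N$ tokens has size more than $N^{2^{-4L}}$. This gives depth bounds of order $\log\log N$, and has since been applied to a quantum separation [11].

We use three of their ideas: a composition task steered by the final token, input blocks of rapidly decreasing length, and families of inputs that later tokens cannot yet distinguish. Our argument replaces their combinatorial decomposition by conditional resampling, in the spirit of the copy construction of Zhang and Yeung [19]. It gives an average-case direct-sum bound that tolerates side information. This is what allows the number of extra tokens to exceed the number of vertices.

**Tools from graph algorithms.** Our hard graphs pack many instances on few vertices using Behrend's spheres [13], as in lower bounds for shortcuts and spanners [14, 15]. Our connectivity construction adapts the clustering used in spanner algorithms [16, 17], together with the truncated doubling and growing budgets of Andoni et al. [18].

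## 3 A depth separation between graph reasoning tasks

We study causally masked softmax transformers, or *decoders*, with depth $L$, embedding dimension $m$, and $H$ heads. As in [1], the multi-layer perceptrons (MLPs) are arbitrary functions. The output of each head is rounded to $p$ bits per coordinate. A decoder has *bandwidth* at most $W$ if
$$mH(p+\log n)\le W.$$

A prompt lists the edges of an undirected, unweighted graph on $[n]$, then $T$ *scratch tokens*, then a task token $(s,t)$. In our positive results the scratch tokens are blank pause tokens. In our negative result they may be arbitrary functions of the graph. The *diameter* of a graph means the largest diameter of any of its components. Appendix A gives formal definitions, and Table 1 summarizes the results.

| Scratch tokens | Depth for connectivity | Depth for shortest path |
|---|---|---|
| $n$ (vertex tokens only) | $O((\log\log n)^2)$ | at least $D-2$ |
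| $n^{1+\delta}$ to $n^{2-\delta}$ | $O(\log D)$ | at least $D-2$ |
| $O(Dn^3)$ | $O(\log D)$ | $O(\log D)$ |

*Table 1: Randomized decoders of polylogarithmic bandwidth on graphs of diameter at most $D$. Here $4\le D\le c\sqrt{\log n/\log\log n}$, where $c>0$ depends on $\delta$ and on the exponent in the bandwidth.*

### 3.1 Parallelizable tasks

We first show that slightly more than one pause token per vertex makes doubling possible.

**Theorem 1** (Simplified version of Theorem 7). *Fix $\delta>0$. With $n^{1+\delta}$ pause tokens, a randomized decoder with $m,p=O(\log n)$, $H=O(1)$, and depth $O(\log D)$ solves connectivity, component counting, and cycle check on graphs of diameter at most $D$.*

This does not follow from simulating an MPC algorithm on the pause tokens, which are too few to store a dense graph. The edge tokens have enough memory, but they cannot see anything that the pause tokens compute. We therefore let the edge tokens sparsify the graph first, each looking only backward. In a constant number of layers, they produce a sparse graph with the same components and diameter $O(D)$. The pause tokens then copy this graph and process it.

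### 3.2 Search tasks

Our main result shows that shortest path admits no such speedup.

**Theorem 2** (Simplified version of Theorem 8). *Fix $\delta\in(0,1)$. Suppose a decoder with at most $n^{2-\delta}$ scratch tokens and bandwidth $W\le n^{\delta/(32D^2)}$ distinguishes distance $D$ from distance $D+2$, with probability above $0.51$, on graphs of diameter at most $D+2$. Then $L\ge D$.*

The threshold $D$ is exact for our hard instances. They encode a sequence of $D$ table lookups. Each address depends on the previous answers and on a new part of the question. The tables appear in reverse order of use, and each is much smaller than the one before it. Thus a table's tokens have too little memory to prefetch the next lookup for every possible question.

To prove this, we construct many correlated inputs, each of which is distributed as a genuine instance. For each $\ell<D$, we sample many versions of table $\ell$ that later tokens cannot distinguish during the first $\ell-1$ layers. Together, these versions lead to almost every entry of the last table. Yet the outputs of a $(D-1)$-layer decoder on all these inputs have a description much shorter than that table.

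The argument handles $n^{2-\delta}$ independent instances at once, so $n^{2-\delta}$ scratch tokens amount to one token per instance. All the instances fit on $n$ vertices without creating false paths of length $D$.

Some limit on the number of pause tokens is necessary. The following is the standard repeated-squaring construction (compare [5]), proved for our model in Appendix B.3.

**Proposition 3.** *With $O(Dn^3)$ pause tokens, a decoder with $m,p=O(\log n)$, $H=O(1)$, and depth $O(\log D)$ solves shortest path on graphs of diameter at most $D$.*

### 3.3 The separation

**Corollary 4.** *Consider randomized decoders of polylogarithmic bandwidth, with success probability at least $2/3$, on graphs of diameter at most $\sqrt{\log n/\log\log n}$.*

1. *With $n^{3/2}$ pause tokens, connectivity can be solved in depth $O(\log\log n)$.*
2. *With no pause tokens, and with the vertex tokens listed after the edges, connectivity can be solved in depth $O((\log\log n)^2)$.*

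*In both settings, shortest path requires depth $\Omega(\sqrt{\log n/\log\log n})$.*

The proof appears in Appendix C.4.

**Theoretical conclusions.** For decoders with between $n^{1+\delta}$ and $n^{2-\delta}$ pause tokens, connectivity benefits from doubling and shortest path does not. Theorem 2 and Proposition 3 also show that additional pause tokens can reduce the depth needed for a standard task exponentially.

## 4 Conclusion

We have proved that the boundary between connectivity and shortest path in the hierarchy of [1] is real for decoder-only transformers. The result has three limits.

First, it depends on causal masking. Lower bounds for deep unmasked transformers face circuit complexity barriers [3], and our instances are easy without a mask.

Second, the lower bound stops at depth about $\sqrt{\log n/\log W}$. It does not show that shortest path needs more than logarithmic depth. It is also asymptotic, and does not apply at the graph sizes used in current benchmarks.

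Third, for a single question, all but $W$ of the pause tokens must precede the question. This restriction can be removed when many pairs are queried together (Appendix C.4). Removing it for one pair remains open, as does closing the gap between $n^{2-\delta}$ and $Dn^3$ pause tokens.

## A Theoretical preliminaries

Logarithms are base two. We write $\mathbb H$ for Shannon entropy, and $\operatorname{TV}(\mu)$ for the total variation distance between $\mu$ and the uniform distribution on its domain.

### A.1 Transformer models

**Definition 5.** A *decoder* maps tokens $x_1,\dots,x_N$ to states $y_i^\tau\in\mathbb R^m$ for $\tau=0,\dots,L$, starting from $y_i^0=\phi^0(x_i,i)$. In layer $\tau$, head $h$ has real matrices $\mathbf Q,\mathbf K,\mathbf V$ and computes
$$
z_{i,h}=\frac{\sum_{j\le i}\exp\big(\langle \mathbf Qy_i^{\tau-1},\mathbf Ky_j^{\tau-1}\rangle\big)\,\mathbf Vy_j^{\tau-1}}{\sum_{j\le i}\exp\big(\langle \mathbf Qy_i^{\tau-1},\mathbf Ky_j^{\tau-1}\rangle\big)}.
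$$
The new state is
$$
y_i^\tau=\phi^\tau\big(y_i^{\tau-1},\operatorname{rd}(z_{i,1}),\dots,\operatorname{rd}(z_{i,H}),i\big).
$$
The MLPs $\phi^\tau$ are arbitrary. The rounding map $\operatorname{rd}$ is a nondecreasing function with at most $2^p$ values, applied to each coordinate. The output is an arbitrary function of $y_N^L$. A *randomized decoder* is a distribution over decoders of the same size.

Weights and attention scores are unrestricted. All parameters may depend on $n$, the number of edges, $T$, and $D$.

### A.2 Graph reasoning tasks

A prompt consists of a start token, one token per edge, $T$ scratch tokens, and a task token. *Connectivity* asks whether $s$ and $t$ lie in the same component. *Shortest path* asks for their distance. *Component counting* asks for the number of components, and *cycle check* asks whether the graph has a cycle.

The encoding of [1] also has a token for each vertex. These tokens carry no information, since the vertex set is $[n]$. Placing them before the edges affects none of our proofs. Placing them after the edges makes them $n$ scratch tokens.

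## B Positive results

### B.1 Attention computes keyed sums

We describe our constructions as programs on prompts of length $\operatorname{poly}(n)$, in which each token has $O(\log n)$ bits of memory. In one *step*, each token other than the start token may post $O(1)$ records and ask for $O(1)$ keys. A record is a key and a nonnegative integer value, each of $O(\log n)$ bits. For each requested key, the token receives the sum of the values posted under that key, in that step, at positions up to its own. It then updates its memory. All actions may depend on position.

**Lemma 6.** *Each step can be implemented by one layer with $m,p=O(\log n)$ and $H=O(1)$. Each group of $B$ consecutive pause tokens can be replaced by a single token if we allow $m=O(B\log n)$ and $H=O(B^2)$.*

*Proof.* Use one head for each pair of a record slot and a request slot. Encode keys in $\{\pm1\}^b$ with $b=O(\log n)$, reserving one key for empty records. A request $\kappa$ has query vector $\beta(\kappa,1)$. A record $(\kappa',v)$ has key vector $(\kappa',-b)$ and value vector $(v,0)$. The start token has key vector $0$ and value vector $(0,1)$.

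The score is $0$ for matching records and for the start token, and at most $-2\beta$ otherwise. Suppose $c$ records match, with total value $S$. For any constant $C$, a suitable $\beta=O(\log n)$ puts the head's output within $n^{-C}$ of $(S/(c+1),1/(c+1))$. Both $c$ and $S$ are polynomially bounded integers. The MLP therefore recovers them exactly after fixed-point rounding to $O(\log n)$ bits.

A token that simulates $B$ tokens has $O(B)$ slots of each kind. It knows its own records, so its MLP can subtract those that a simulated token should not see. ∎

We use three operations, each taking $O(1)$ steps.

- **Read.** If one token posts a value under a unique key, any later token can obtain it.
- **Rank.** By posting $1$ and asking for the same key, a token learns its rank among the tokens that share this key. In particular, it learns whether it is the first.
- **Collect.** Suppose tokens hold ordered pairs $(a,b)$, with at most two pairs per token and no repeated first coordinate within a token. Given a set $A$ and a bound $\Delta$, a later batch of $|A|\Delta$ pause tokens can store the first $\Delta$ distinct partners of each $a\in A$, or all of them if there are fewer. To do so, discard repeated pairs, rank the others under the key $a$, and post $b$ under the key $(a,\text{rank})$.

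Every new array below occupies a fresh batch of pause tokens, placed after the batches it reads. This respects the causal mask.

### B.2 Parallelizable task results (Section 3.1)

**Theorem 7** (Formal version of Theorem 1). *Let $n$ be sufficiently large, let $2\le K,D\le n$, and set*
$$k=\left\lceil\log_{3/2}\left(1+\frac{\log n}{\log K}\right)\right\rceil.$$
*For any $T$ with $nK\log^5n\le T\le\operatorname{poly}(n)$, there is a randomized decoder with $T$ pause tokens, $m,p=O(\log n)$, $H=O(1)$, and depth $O(k\log(kD))$ with the following property. For every graph of diameter at most $D$ and every edge order, it solves connectivity, component counting, and cycle check with probability at least $1-1/n$.*

Theorem 1 follows by taking $K=n^{\min(\delta,1)/2}$, which makes $k$ constant.

*Proof.* Put $K_r=K^{(3/2)^r}$ and $\Delta_r=\lceil6\sqrt{K_r}\ln n\rceil$. Then $k$ is the least index with $K_k\ge nK$.

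Let $V_0=[n]$. For $r<k-1$, form $V_{r+1}$ by keeping each element of $V_r$ independently with probability $K_r^{-1/2}$. Let $V_k=\emptyset$. Let $(U_r)$ be an independent copy of $(V_r)$. These sets are built into the MLPs and are the only randomness.

For $r<k$ we have $\mathbb E|V_r|=nK/K_r>1$. A binomial variable $X$ satisfies $\Pr[X\ge u]\le2^{-u}$ whenever $u\ge6\,\mathbb EX$. So, except with probability $2kn^{-4}$,
$$|V_r|,|U_r|<6(nK/K_r)\ln n\qquad\text{for all }r<k.\tag{1}$$
Since $nK/K_{k-1}\le\sqrt{K_{k-1}}$, this implies $|V_{k-1}|,|U_{k-1}|<\Delta_{k-1}$. Also, for $r<k-1$,
$$\text{any fixed $\Delta_r$ elements of $V_r$ all miss $V_{r+1}$ with probability at most }n^{-6},\tag{2}$$
and likewise for $U_r$.

**Sparsification phase.** We run rounds $r=0,\dots,k-1$. At the start of round $r$, each active edge token holds a pair of vertices in $V_r$. Initially every edge token is active and holds its own edge.

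1. Deactivate tokens that hold a loop or repeat an earlier active pair. The remaining pairs form a simple graph $G_r$ on $V_r$, whose edges are ordered by position.
2. Collect the first $\Delta_r$ neighbors of each vertex of $G_r$ into pause tokens.
3. Define $\pi(a)=a$ for $a\in V_{r+1}$. For other $a$, let $\pi(a)$ be its first neighbor in $V_{r+1}$, if there is one. Call an edge at $a$ *early at $a$* if $a\notin V_{r+1}$ and no strictly earlier edge joins $a$ to $V_{r+1}$. Deactivate edges that are early at either endpoint. Replace every other edge $\{a,b\}$ by $\{\pi(a),\pi(b)\}$.

The third instruction takes $O(1)$ steps. A token counts the earlier edges from $a$ to $V_{r+1}$. The first such edge posts $\pi(a)$, and it precedes every token that needs to read that value.

Let $\widehat G$ be the graph on $[n]$ formed by all collected edges. We claim that, with high probability, it contains every early edge. The ordered graph $G_r$ is determined before $V_{r+1}$ is sampled. An edge that is early at $a$ can escape collection only if the first $\Delta_r$ neighbors of $a$ all miss $V_{r+1}$. For $r<k-1$, this has probability at most $n^{-6}$ by (2). For $r=k-1$, it is impossible by (1).

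Assume that all early edges are collected. Then the endpoints of every edge of $G_r$ are within distance $2(k-r)-1$ in $\widehat G$. This follows by downward induction on $r$. Every edge of $G_{k-1}$ is early. For an edge $\{a,b\}$ of $G_r$ that is not early, each of $\{a,\pi(a)\}$ and $\{b,\pi(b)\}$ is a loop or an early edge, and $\{\pi(a),\pi(b)\}$ is a loop or an edge of $G_{r+1}$.

Conversely, every pair ever held by a token lies within one component of the input graph. Hence $\widehat G$ has the same components as the input and diameter at most $2kD$.

**Contraction phase.** We maintain a label for each vertex, initially the vertex itself. A label always belongs to the same component as its vertex. Replacing vertices by their labels in $\widehat G$ gives a *contracted graph*. Its components correspond to those of $\widehat G$ and have diameter at most $2kD$.

We again run rounds $r=0,\dots,k-1$. The invariant is that, at the start of round $r$, every component of the contracted graph with more than one vertex lies in $U_r$.

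In round $r$, a fresh batch reads the edges of $\widehat G$ and relabels their endpoints. Another batch holds the pair $(a,a)$ for each label $a$. For each label $a\in U_r$, collect a list $S(a)$ of up to $\Delta_r$ elements of its closed neighborhood. Call a list *full* if it has $\Delta_r$ elements.

Now repeat the following $\lceil\log(2kD)\rceil$ times. A token indexed by $(a,i,j)$ reads $b=S(a)_i$ and then $S(b)_j$. From these tokens, collect a new list of up to $\Delta_r$ elements of $\bigcup_{b\in S(a)}S(b)$.

After $u$ repetitions, each list $S(a)$ is either full or equal to the ball of radius $2^u$ around $a$. To check the inductive step, note first that the new list is full if some $S(b)$ with $b\in S(a)$ is full. Otherwise, each such $S(b)$ is a ball and contains $b$. The union then contains $S(a)$, so the new list is full if $S(a)$ was. If $S(a)$ was not full, the union is the ball of twice the radius.

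At the end, there are two cases.

- In a component with fewer than $\Delta_r$ vertices, every list is the whole component. Replace each label $a$ by $\min S(a)$, which collapses the component to one vertex.
- In any other component, every list is full and lies in $U_r$. Replace $a$ by $\min(S(a)\cap U_{r+1})$. The lists are determined before $U_{r+1}$ is sampled, so by (2) each intersection is empty with probability at most $n^{-6}$.

Labels outside $U_r$ are already isolated and stay unchanged. This preserves the invariant. In round $k-1$, only the first case occurs, so two vertices end with the same label exactly when they are connected.

The task token solves connectivity by reading two labels. It obtains the number $c$ of components by counting the vertices that equal their own label. The graph has a cycle exactly when it has more than $n-c$ edges.

**Resources.** The program has $O(k\log(kD))$ steps. By (1), $|U_r|\Delta_r^2=O(nK\log^3n)$, and $\widehat G$ occupies $O(knK\log^2n)$ tokens. Since $k=O(\log\log n)$, the total number of pause tokens is $O(knK\log^4n)\le nK\log^5n$. The failure probability is at most $2k(n^{-4}+n^{-5})\le1/n$. Lemma 6 completes the proof. ∎

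### B.3 Proof of Proposition 3

For $j=0,\dots,D$, a batch of $n^2$ tokens stores the bits $\rho_j(a,c)=\mathbf 1[\operatorname{dist}(a,c)\le j]$. The batches for $j\le1$ are filled in one step. For $j\ge2$, the batch is preceded by $n^3$ tokens indexed by $(a,b,c)$. These read $\rho_{\lceil j/2\rceil}(a,b)$ and $\rho_{\lfloor j/2\rfloor}(b,c)$, and post the product under the key $(j,a,c)$. The resulting sum is positive exactly when $\rho_j(a,c)=1$.

All $j\in(2^{u-1},2^u]$ can be processed simultaneously, so $O(\log D)$ steps suffice. The task token obtains $\sum_j\rho_j(s,t)$. This equals $D+1-\operatorname{dist}(s,t)$ for connected pairs and $0$ otherwise. ∎

## C Negative results

**Theorem 8** (Formal version of Theorem 2). *Fix $\delta\in(0,1)$ and let $n$ be sufficiently large. Let $D\ge2$ and $W$ be integers with*
$$\log n\le W\le n^{\delta/(32D^2)}.$$
*There is a distribution over triples $(G,s,t)$ with the following properties.*

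1. *$G$ is a connected graph on $[n]$ of diameter at most $D+2$. It has a fixed number of edges, which are listed in lexicographic order. Moreover, $\operatorname{dist}(s,t)\in\{D,D+2\}$.*
2. *Every randomized decoder with bandwidth at most $W$ and depth less than $D$ outputs $\operatorname{dist}(s,t)$ with probability at most $0.51$. This holds even if there are $T\le n^{2-\delta}$ scratch tokens, each an arbitrary $W$-bit function of $G$, and up to $W$ further pause tokens after the task token.*

By fixing the best choice of randomness, we may assume that the decoder and the scratch tokens are deterministic. By adding layers that do nothing, we may assume $L=D-1$. We use the parameters
$$
\varepsilon=\frac1{200D},\qquad R=\frac{16DW}{\varepsilon^4},\qquad F=R^D,\qquad J=\frac F{\varepsilon^2},\qquad M=\lceil n^{2-\delta}\rceil.
$$
The hypothesis gives $D^2\le\log n\le W$, so $R\le W^4$ for large $n$. Consequently,
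$$J\le RF\le(RF)^D\le W^{8D^2}\le n^{\delta/4}.\tag{3}$$

### C.1 The hard instances

**Table lookups.** For $\ell\in[D]$, let
$$\mathcal E_\ell=[M]\times[R]^\ell\times[F]^{\ell-1},\qquad b_\ell=|\mathcal E_\ell|=MR(RF)^{\ell-1}.$$
The tables $g_\ell:\mathcal E_\ell\to[F]$ are independent and uniformly random. A *question* is a pair $(c,w)\in[M]\times[R]^D$, chosen uniformly and independently of the tables. There are $Q=MR^D=MF$ questions. A question determines the digits
$$d_\ell=g_\ell(c;\,w_1,\dots,w_\ell;\,d_1,\dots,d_{\ell-1}),\qquad\ell=1,\dots,D,$$
and its *answer* is $d_D\bmod2$.

**Lemma 9.** *The tables can be encoded by a graph $G$, and each question by a pair $(s,t)$ that does not depend on the tables, so that property 1 of Theorem 8 holds and $\operatorname{dist}(s,t)=D$ exactly when the answer is $1$. The edge list consists of blocks $D,D-1,\dots,1$, followed by at most $n$ fixed edges. Block $\ell$ occupies a fixed interval of at most $2b_\ell$ positions and depends only on $g_\ell$.*

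*Proof.* **One instance.** We first encode each $c\in[M]$ on a template with layers $0,\dots,D$. For $\ell<D$, the vertices of layer $\ell$ are the tuples $(w_{\le\ell},d_{\le\ell})$, so layer $0$ is a single root. Layer $D$ is $[R]^D\times\{0,1\}$. By (3), the template has at most $(RF)^D\le n^{\delta/4}$ vertices.

Each entry $e=(c;w_{\le\ell};d_{<\ell})$ contributes one edge, which starts at $(w_{<\ell},d_{<\ell})$. For $\ell<D$, the edge ends at the tuple obtained by appending $w_\ell$ and $g_\ell(e)$. For $\ell=D$, it ends at $(w,\,g_D(e)\bmod2)$. A path of length $D$ from the root to $(w,1)$ must follow the lookups of the question $(c,w)$. It therefore exists exactly when the answer is $1$.

**Packing.** Let
$$q=\lceil8/\delta\rceil,\qquad\kappa=\left\lfloor\frac{(n^{1-\delta/4}/2)^{1/q}}{D+1}\right\rfloor,\qquad\Lambda=\{0,\dots,\kappa-1\}^q.$$
Squared norms in $\Lambda$ take at most $q\kappa^2$ values. So some set $A\subseteq\Lambda$ of vectors with equal norm has $|A|\ge\kappa^{q-2}/q$. Then
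$$|\Lambda\times A|\ge\kappa^{2q-2}/q\ge n^{2-3\delta/4}/\operatorname{polylog}(n)\ge M.$$
Assign a distinct pair $(y,a)\in\Lambda\times A$ to each instance. Map its template vertex $u$ in layer $\ell$ to the vertex $(u,y+\ell a)$. This uses at most $n^{\delta/4}((D+1)\kappa)^q\le n/2$ vertices. An edge determines $a$, $y$, and its table entry, so all edges are distinct. For the question $(c,w)$, where $c$ is assigned $(y,a)$, set
$$s=(\text{root},y),\qquad t=((w,1),y+Da).$$

A path of length $D$ from $s$ to $t$ advances one layer at each step. Let $a_1,\dots,a_D\in A$ be the directions of its edges. They sum to $Da$, and hence
$$\sum_\ell\|a_\ell-a\|^2=2D\|a\|^2-2\langle Da,a\rangle=0.$$
Thus every direction is $a$, and the path lies entirely in instance $c$.

**Bounding the diameter.** Add a path of hubs $h_0,\dots,h_D$. Add extra vertices to layer $0$ until there are $n$ vertices in total. Join $h_\ell$ to every vertex of layer $\ell$. The graph is now connected and has diameter at most $D+2$. An $s$–$t$ path through a hub has length at least $D+2$. Any other $s$–$t$ path has length at least $D$ and congruent to $D$ modulo $2$. So the distance is $D$ if the answer is $1$, and $D+2$ otherwise.

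**Order.** Number the vertices by decreasing layer, with the hubs last. Let block $\ell$ consist of the edges whose smaller endpoint is a non-hub vertex of layer $\ell$. These are the $b_\ell$ edges of $g_\ell$ and at most $n\le b_\ell$ fixed hub edges. The lexicographic order then has the stated form. ∎

We include the start token in block $D$, whose length will not matter. Everything after block $1$ is called the *tail*.

It is convenient to evaluate all questions at once. We regard the task token and any following pause tokens as existing in $Q$ separate copies, one per question, which do not attend to one another. No other state depends on the question. With this convention, the tail has at most $n+T+Q(W+1)\le QR$ tokens. Its input tokens are all fixed, apart from the scratch tokens.

### C.2 A bottleneck for softmax attention

The next lemma says that describing a token's update in $J$ related inputs costs about as much as describing it in one.

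**Lemma 10.** *Fix a layer and a position $i$. Split the positions up to $i$ into an initial segment and a remainder containing $i$. Fix at most $n$ assignments of incoming states to the remainder, all of which give position $i$ the same state. As the states of the initial segment vary arbitrarily, the tuple of new states at position $i$, one per assignment, takes at most $2^{3W}$ values.*

*Proof.* Fix a head and an output coordinate. Under assignment $j$, its value is
$$\frac{\alpha+\alpha_j}{\beta+\beta_j},$$
where $\alpha_j$ and $\beta_j>0$ are fixed. The terms $\alpha$ and $\beta\ge0$ come from the initial segment. They are the same for all $j$, because the query vector is the same.

Rounding compares this value with fewer than $2^p$ thresholds $\theta$. So all the rounded values are determined by the signs, in $\{-,0,+\}$, of the expressions $\alpha+\alpha_j-\theta(\beta+\beta_j)$. These define fewer than $n2^p$ lines in the $(\alpha,\beta)$-plane. An arrangement of $u$ lines has at most $2u^2+1$ faces, counting all dimensions. There are therefore at most $2n^24^p\le2^{3(p+\log n)}$ outcomes. Multiplying over the $mH$ coordinates proves the lemma. ∎

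### C.3 Proof of Theorem 8

We construct a sequence of joint distributions, indexed by stages $\ell=0,\dots,D-1$. Stage $\ell$ has $J$ versions $\Gamma_j=(g_j^1,\dots,g_j^J)$ of each table $j\le\ell$, and one version of each table $g_{\ell+1},\dots,g_D$. A *run* $i\in[J]^\ell$ is the input with tables
$$g_1^{i_1},\dots,g_\ell^{i_\ell},\ g_{\ell+1},\dots,g_D,$$
together with the scratch tokens for that graph.

Let $\mu_\ell$ be the distribution of the entry $(c;w_{\le\ell+1};d_{\le\ell})\in\mathcal E_{\ell+1}$ reached by a uniform question in a uniform run. It is a function of $\Gamma_{\le\ell}$. We maintain three properties.

- **(a) Correct marginals.** In each fixed run, the tables are independent and uniform.
- **(b) Indistinguishability.** If $\ell\ge1$, the states at layers $0,\dots,\ell-1$ of all tokens after block $\ell$ do not depend on $i_\ell$.
- **(c) Coverage.** $\mathbb E\operatorname{TV}(\mu_\ell)\le2\ell\varepsilon$.

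Stage $0$ is the original distribution, with a single run, and satisfies all three.

Suppose stage $\ell$ has been constructed. Let $\Pi$ list the states at layers $0,\dots,\ell$ of all tokens after block $\ell+1$, in all runs.

**Claim 11** (The transcript is short). $\mathbb H(\Gamma_{\le\ell},\Pi)\le\varepsilon^2b_{\ell+1}$.

*Proof.* Write $b=b_{\ell+1}$ and
$$\lambda=\frac J{RF}=\frac{\varepsilon^2}{16DW},\qquad\text{so that}\qquad\frac1R\le\lambda\le\frac12.$$
We bound the number of possible values by describing $\Gamma_{\le\ell}$ first and then $\Pi$, one layer at a time.

Describing $\Gamma_{\le\ell}$ takes $J\sum_{j\le\ell}b_j\log F\le2W\lambda b$ bits. Layer $0$ is then determined by the scratch tokens of all runs. Since $T\le M$, these take at most
$$J^\ell TW\le W\lambda^\ell b/R\le W\lambda b$$
bits.

Now let $1\le\tau\le\ell$, and suppose that layer $\tau-1$ has been described. By causality, blocks $D,\dots,\ell+1$ have the same states in every run. We use these blocks as the initial segment in Lemma 10. There are three kinds of tokens.

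- A token in block $\ell$ has a state that depends on the run only through $i_\ell$. We apply the lemma $J$ times, with one assignment each time.
- A token in block $j<\ell$ has a state that depends on the run only through $i_j,\dots,i_\ell$. Fix $i_j,\dots,i_{\ell-1}$. By (b), its incoming state is the same for all $J\le n$ values of $i_\ell$. One application of the lemma covers all of these values, so $J^{\ell-j}$ applications suffice.
- For a tail token, the same reasoning shows that $J^{\ell-1}$ applications suffice.

Using $Q=MF$, the number of applications for this layer is at most
$$
2b_\ell J+\sum_{j<\ell}2b_jJ^{\ell-j}+QRJ^{\ell-1}
=b\left(2\lambda+\frac2{RF}\sum_{j<\ell}\lambda^{\ell-j}+\frac{\lambda^{\ell-1}}R\right)\le5\lambda b.
$$
Each application costs $3W$ bits. The full description therefore has length at most
$$(3+15\ell)W\lambda b\le15DW\lambda b\le\varepsilon^2b.\qquad∎$$

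Let $Z=(\Gamma_{\le\ell},\Pi,g_{\ell+2},\dots,g_D)$. For $e\in\mathcal E_{\ell+1}$, let $\nu_e$ be the conditional distribution of $g_{\ell+1}(e)$ given $Z$.

**Claim 12** (Most entries remain random). $\displaystyle\mathbb E\,\frac1{b_{\ell+1}}\sum_e\operatorname{TV}(\nu_e)\le\varepsilon$.

*Proof.* By (a), $g_{\ell+1}$ is uniform and independent of $g_{\ell+2},\dots,g_D$. Subadditivity of entropy and Claim 11 give
$$\sum_e\mathbb H(g_{\ell+1}(e)\mid Z)\ge\mathbb H(g_{\ell+1}\mid Z)\ge b_{\ell+1}(\log F-\varepsilon^2).$$
So the relative entropy of $\nu_e$ from uniform, averaged over $e$ and $Z$, is at most $\varepsilon^2$. Pinsker's inequality and Jensen's inequality prove the claim. ∎

**Constructing the next stage.** Suppose $\ell<D-1$. Keep $Z$, and draw $g_{\ell+1}^1,\dots,g_{\ell+1}^J$ independently from the conditional distribution of $g_{\ell+1}$ given $Z$.

Each pair $(Z,g_{\ell+1}^j)$ has the same distribution as $(Z,g_{\ell+1})$, which proves (a). The transcript $\Pi$ is a function of the tables and is part of $Z$. Hence all $J$ new versions produce the same transcript. This is property (b) for stage $\ell+1$.

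For (c), let $\widehat\nu_e$ be the empirical distribution of $g_{\ell+1}^1(e),\dots,g_{\ell+1}^J(e)$. Given $Z$, these are independent samples from $\nu_e$. The expected total variation distance between $\widehat\nu_e$ and $\nu_e$ is therefore at most
$$\frac12\sum_{d\in[F]}\sqrt{\frac{\nu_e(d)}J}\le\frac12\sqrt{\frac FJ}=\frac\varepsilon2.$$
A sample from $\mu_{\ell+1}$ consists of an entry $e\sim\mu_\ell$, a digit $d_{\ell+1}\sim\widehat\nu_e$, and an independent uniform $w_{\ell+2}$. Thus
$$\operatorname{TV}(\mu_{\ell+1})\le\operatorname{TV}(\mu_\ell)+\frac1{b_{\ell+1}}\sum_e\operatorname{TV}(\widehat\nu_e).$$
By Claim 12, the expectation of the right side is at most $2\ell\varepsilon+\varepsilon+\varepsilon/2$. This proves (c).

**The final stage.** Take $\ell=D-1=L$. Now $\Pi$ determines the decoder's output for every question in every run. Choose a run and a question uniformly and independently of the tables. By (a), the probability that the output is correct equals the decoder's accuracy on the hard distribution.

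Condition on $Z$, the run, and the question. The output and the reached entry $e\in\mathcal E_D$ are then fixed. The correct distance is determined by the parity of $g_D(e)$, whose distribution is $\nu_e$. Since $F$ is even, the output is correct with probability at most $1/2+\operatorname{TV}(\nu_e)$.

Given $Z$, the entry $e$ has distribution $\mu_{D-1}$. By (c) and Claim 12, the accuracy is at most
$$
\frac12+\mathbb E\operatorname{TV}(\mu_{D-1})+\mathbb E\,\frac1{b_D}\sum_e\operatorname{TV}(\nu_e)\le\frac12+2D\varepsilon=0.51.\qquad∎
$$

### C.4 Proof of Corollary 4 and further consequences

*Proof of Corollary 4.* For the first upper bound, apply Theorem 7 with $K=n^{1/4}$. For the second, take $K=2$, so that $k=O(\log\log n)$. By Lemma 6, each of the $n$ vertex tokens can simulate $\lceil2\log^5n\rceil$ pause tokens at polylogarithmic bandwidth.

For the lower bound, suppose the bandwidth is at most $\log^Cn$. Apply Theorem 8 with $\delta=1/2$ and $D=\lfloor c\sqrt{\log n/\log\log n}\rfloor$, where $c>0$ is sufficiently small in terms of $C$. ∎

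**The threshold is exact.** On the instances of Lemma 9, each edge token can compute its table entry and value from its endpoints, with only the parity needed for the last table. The task token can then perform one lookup per layer. By Lemma 6, $D$ layers suffice with $m=O(\log n)$ and no scratch tokens.

**Directed reachability.** Direct the table edges and the hub path toward higher layers, and direct the remaining edges into the hubs. Then $t$ is reachable from $s$ exactly when the answer is $1$. The same lower bound therefore holds for directed reachability, another search task of [1].

**Pause tokens after many questions.** The proof uses only two facts about the tail: it has at most $QR$ tokens, and its inputs are fixed apart from the scratch tokens. It therefore also applies to a single prompt that lists all $Q$ questions and then appends up to $Q\ge n^{2-\delta}$ pause tokens. If the answers are read from the final states of tail tokens, a decoder with $L<D$ answers at most a $0.51$ fraction of them correctly in expectation.
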